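# Eigenvalue distribution of rectangular GLT pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of rectangular generalized locally Toeplitz (GLT) sequences describes singular values but says nothing about eigenvalues. A generic $k$-parameter pencil of $(m+k-1)\times m$ matrices has $\binom{m+k-1}{k}$ eigenvalues. We associate a probability law with the GLT symbol of a sequence of pencils, and prove that it is the limiting eigenvalue distribution in three settings.

1. For square symbols, under a growth condition and a Szegő-type condition, convergence holds in probability after a complex Gaussian perturbation whose norm tends to zero slowly enough. For banded matrices with Hölder coefficients and a quantitatively nondegenerate symbol, the norm can be as small as $\exp(-n^c)$.
2. For tall symbols satisfying two generic rank conditions, and pencils with finitely many eigenvalues, convergence holds in probability after a Gaussian compression of the rows. No additive perturbation, symmetry or norm bound is needed.
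3. For scalar Toeplitz pencils with integrable symbols satisfying a reality condition and a Chebyshev condition, all eigenvalues are real and convergence holds without any randomness.

The first two results cover multilevel block sequences with variable coefficients.

**Key words.** rectangular GLT sequences, multiparameter eigenvalue problems, asymptotic eigenvalue distribution, hyperdeterminants, random perturbations, finite elements

**AMS subject classifications.** 15A18, 15A22, 15B05, 15A69, 60B20, 65N25

## 1. Introduction

The matrices obtained by discretizing a differential problem on finer and finer structured meshes usually form a GLT sequence. Such a sequence has a symbol $\kappa(x,\theta)$, which gives the limiting distribution of its singular values and, in the Hermitian case, of its eigenvalues. Barbarino, Garoni, Mazza and Serra-Capizzano [5] extended the calculus of symbols to rectangular matrices. They observed that the statements about eigenvalues are the ones that do not carry over. The purpose of this paper is to supply such statements.

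Rectangular matrices do have eigenvalues once enough spectral parameters are allowed. Consider a pencil
$$A(\lambda)=\lambda_0A_0+\dots+\lambda_kA_k,\qquad A_j\in\mathbb C^{(m+k-1)\times m}.$$
Its eigenvalues are the points $\lambda$ of the complex projective space $\mathbb P^k$ at which $A(\lambda)$ has a nontrivial kernel. Generically there are $\binom{m+k-1}{k}$ of them [17]. These problems occur in Heine–Stieltjes theory and in system identification [14, 17]. They also arise when a differential equation with $k$ unknown parameters is subject to $k-1$ extra side conditions.

Alexandersson and Shapiro [1] asked when these eigenvalues have a limiting distribution as $m\to\infty$. For banded Toeplitz pencils they proved that the eigenvalues accumulate inside an explicit set. Some families related to multivariate Chebyshev polynomials are understood in detail [1, 22]. For $k\ge2$ we know of no published limit theorem for a general class of GLT pencils.

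To illustrate the answer, suppose that the coefficients $A_j$ come from GLT sequences with scalar symbols $\kappa_j$. Draw $k$ independent uniform points $y_i=(x_i,\theta_i)$ and solve the linear system
$$\lambda_0\kappa_0(y_i)+\dots+\lambda_k\kappa_k(y_i)=0,\qquad i=1,\dots,k.$$
We call the law of the solution the *spectral law* of the symbol. For the pencil $A_n-zI$ it is the usual distribution of the values of the symbol. Definition 4.1 extends it to $r\times s$ symbols with $r\ge s$. We prove the following.

- For $r=s$, the spectral law is the limiting distribution after adding Gaussian noise whose norm tends to zero slowly enough. The assumptions are a mild bound on large singular values and a logarithmic integrability condition (Theorem 4.2).
- For banded matrices with Hölder coefficients, under a stronger integrability condition, noise of norm $\exp(-n^c)$ is enough (Theorem 4.3). It cannot be omitted (Example 4.4).
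- For $r>s$ there are too many rows, and we compress them to $m+k-1$ by a Gaussian matrix. Under two generic rank conditions on the symbol, the spectral law is then the limit for *every* GLT pencil that has this symbol and finitely many eigenvalues (Theorem 4.5). Thus the sensitivity of non-Hermitian GLT spectra to zero-distributed perturbations disappears in this setting.
- For a class of scalar Toeplitz pencils analogous to the Hermitian definite ones, the eigenvalues are real and follow the spectral law deterministically (Theorem 4.6). This contains the reality conjecture [1, Conjecture 10].

For $k=1$, Theorem 4.2 is a variant of Śniady's regularization theorem [19], and results of the type of Theorem 4.3 are in [6, 20, 21]. Those works use the fact that the log-determinant of a square matrix depends only on its singular values. For $k\ge2$ the determinant is replaced by a hyperdeterminant, which has no such property. Our substitute is Lemma 3.5. It says that the mean log-hyperdeterminant of a noisy matrix is almost as large as the log-hyperdeterminant of any nearby matrix of moderate growth.

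Section 2 contains the background. Section 3 studies the characteristic form of a rectangular pencil. The limit theorems are proved in Section 4 and summarized in Section 5. Section 6 applies them to finite element (FE) discretizations.

## 2. Preliminaries

### 2.1. General notation and terminology

- The number of parameters $k\ge1$ is fixed. For a pencil with $m$ columns we set
$$M=m+k-1,\qquad D=\binom Mk,\qquad e=\binom{M-1}{k-1}=\frac{kD}{M}.$$
- The letter $C$ denotes constants independent of the matrix size.
- $\|X\|$ is the spectral norm and $X^\dagger$ is the pseudoinverse.
- $S_\gamma(X)=\sum_i\sigma_i(X)^\gamma$. This is multiplicative on tensor products, and subadditive for $0<\gamma\le1$.
- A sequence of matrices $A_n$ with $m=m_n$ columns is *tame* if $S_\gamma(A_n)=O(m)$ for some $\gamma>0$. Decreasing $\gamma$ preserves this property, so we take $\gamma\le1/2$. Bounded sequences and Toeplitz sequences with $L^1$ symbols are tame.
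- A sequence is *zero-distributed* if it is the sum of a sequence of rank $o(m)$ and a sequence of norm $o(1)$.
- $\Omega=[0,1]^d\times[-\pi,\pi]^d$, and $\mathbb S$ is the unit sphere of $\mathbb C^{k+1}$. Both carry the uniform probability measure. We write $\xi\cdot\lambda=\sum_j\xi_j\lambda_j$.
- Gaussian vectors are complex and circularly symmetric about their mean. A *Ginibre matrix* with $M$ rows has independent centered Gaussian entries of variance $1/M$.

### 2.2. GLT sequences

A $d$-level $(r,s)$-block GLT sequence $\{A_n\}_n\sim_{\rm GLT}\kappa$ consists of matrices of size $Nr\times Ns$. Here $N=n_1\cdots n_d$, all $n_i\to\infty$, and $\kappa:\Omega\to\mathbb C^{r\times s}$ is measurable. We use the following facts, with the labels of [5].

- **GLT 1.** The singular values of $A_n$ are distributed as those of $\kappa$. If the $A_n$ are Hermitian, the same holds for the eigenvalues.
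- **GLT 4.** Adjoints, linear combinations and products correspond to the same operations on symbols. So does pseudoinversion, provided that the symbol has full rank a.e.
- **GLT 9.** For every $\eta>0$ there is a finite sum $\kappa^\eta=\sum_\ell a_\ell(x){\rm e}^{{\rm i}\ell\cdot\theta}$, with smooth $a_\ell$, that is within $\eta$ of $\kappa$ outside a set of measure $\eta$. For large $n$, $A_n$ differs from the banded matrix $[a_{i-j}(i/\boldsymbol n)]_{i,j}$ by a matrix of rank at most $\eta N$ plus a matrix of norm at most $\eta$.

The next lemma is a simultaneous version of Barbarino's normal form [4].

**Lemma 2.1.** *Let $\{\hat A_{n,j}\}_n\sim_{\rm GLT}\kappa_j$, $j=0,\dots,k$, have $s\times s$ symbols. Let $y_1,y_2,\dots\in\Omega$ be such that the empirical measures of $(\kappa_0(y_i),\dots,\kappa_k(y_i))$, $i\le N$, converge weakly to the law of $(\kappa_0,\dots,\kappa_k)$. Then there are unitary matrices $U_n$ such that*
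$$\Big\{U_n^*\hat A_{n,j}U_n-\operatorname*{diag}_{i\le N}\kappa_j(y_i)\Big\}_n$$
*is zero-distributed for every $j$.*

*Proof.* Fix $\eta>0$ and take the banded matrices of GLT 9. Split the grid into boxes with sides between $L$ and $2L$. In each box freeze the coefficients, delete the couplings with other boxes, and impose periodic boundary conditions. The change has rank $O(N/L)$ plus norm $o(1)$.

The resulting block circulant matrices are simultaneously block diagonalized by Fourier matrices. The diagonal blocks are $\kappa_j^\eta(z_i)$, and the points $z_i$ become uniformly distributed as $n\to\infty$ and then $L\to\infty$. For large $L$ and $n$, the empirical measures of $(\kappa_j^\eta(z_i))_j$ and $(\kappa_j(y_i))_j$ are therefore within Prokhorov distance $C\eta$.

By Strassen's theorem [10, Section 11.6] and Birkhoff's theorem, some permutation matches all but $C\eta N$ of these tuples to within $C\eta$. A diagonal argument in $\eta$ completes the proof. ∎

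### 2.3. Logarithmic potentials

For a probability measure $\mu$ on $\mathbb P^k$, put
$$V_\mu(\xi)=\int\log\frac{|\xi\cdot\lambda|}{|\lambda|}\,d\mu(\lambda).$$

**Lemma 2.2.** *The map $\mu\mapsto V_\mu$ is a homeomorphism from the probability measures, with the weak topology, onto a subset of $L^2(\mathbb S)$. The mean of $V_\mu$ over $\mathbb S$ does not depend on $\mu$.*

*Proof.* The unitary group acts transitively on $\mathbb P^k$ and continuously on $L^2(\mathbb S)$. This gives continuity and the statement about the mean. By compactness, it remains to prove injectivity.

Suppose $V_\mu=V_\nu$ a.e. on $\mathbb S$. Both functions are logarithmically homogeneous and plurisubharmonic on $\mathbb C^{k+1}$, so they agree everywhere. Choose $\xi'$ where they are finite. Both measures are then carried by the chart $\xi'\cdot\lambda=1$. In this chart,
$$V_\mu(\xi-t\xi')-V_\mu(\xi')=\int\log|\xi\cdot\lambda-t|\,d\mu(\lambda).$$
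The Laplacian in $t$ determines the law of $\xi\cdot\lambda$. The Cramér–Wold theorem gives $\mu=\nu$. ∎

### 2.4. Gaussian matrices

Let $p$ be a polynomial, and let $Z$ be a bounded or Gaussian random vector whose law is invariant under $Z\mapsto{\rm e}^{{\rm i}t}Z$. Averaging over $t$ and using subharmonicity gives
$$\mathbb E\log|p(X+Z)|\ge\log|p(X)|.\tag{2.1}$$
In particular, enlarging the covariance of a Gaussian vector can only increase the mean of $\log|p|$. If $p$ is homogeneous, then $|p(X+{\rm e}^{{\rm i}t}Z)|=|p({\rm e}^{-{\rm i}t}X+Z)|$, so also
$$\mathbb E\log|p(X+Z)|\ge\mathbb E\log|p(Z)|.\tag{2.2}$$

A Ginibre matrix $G$ with $M$ rows and $O(M)$ columns satisfies $\mathbb E\|G\|\le C$, and $\|G\|\le C$ with probability tending to one.

**Lemma 2.3.** *Let $\Gamma$ be an $M\times M$ Ginibre matrix and let $\Gamma_q$ be a $q\times q$ submatrix. For $x>0$ and $\gamma\le1/2$,*
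$$\mathbb E\,\#\{i:\sigma_i(\Gamma)<x\}\le6Mx,\qquad \mathbb ES_\gamma(\Gamma^{-1})\le CM,\qquad \mathbb E\log|\det\Gamma_q|\ge q\Big(\tfrac12\log\tfrac qM-1\Big).$$

*Proof.* Let $s_1\le s_2\le\cdots$ be the singular values of $\Gamma$. The variable $M^2s_1^2$ is a standard exponential [11]. If $\Gamma'$ is obtained by deleting $j\le M/2$ columns, interlacing and the mean of the inverse Wishart law give
$$j\,\mathbb Es_{2j}^{-2}\le\mathbb E\operatorname{tr}(\Gamma'^*\Gamma')^{-1}=M(M-j)/j.$$
Hence $\Pr(s_i<x)\le\min\{1,(3Mx/i)^2\}$ for all $i$. Summing over $i$ gives the first bound, and integrating in $x$ gives the second.

Finally, $M^q|\det\Gamma_q|^2$ is a product of independent gamma variables with parameters $j=1,\dots,q$. The mean logarithm of the $j$th factor is at least $\log j-1$, and $\log q!\ge q\log q-q$. ∎

## 3. Characteristic form

### 3.1. Definition of characteristic form

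For $X=[X_1\ \cdots\ X_k]$ with $X_j\in\mathbb C^{M\times m}$, consider
$$\sum_{\pi}\operatorname{sgn}(\pi)\,X_{\pi(1)}\otimes\cdots\otimes X_{\pi(k)},$$
where $\pi$ runs over the permutations of $\{1,\dots,k\}$. This operator maps the symmetric tensors over $\mathbb C^m$ to the antisymmetric tensors over $\mathbb C^M$. Both spaces have dimension $D$. We denote the restriction by $\Delta(X)$. It is the compressed operator determinant of [2, 14].

Let $\operatorname{Det}X$ be the determinant of $\Delta(X)$ in the bases formed by the sums, respectively the signed sums, of the distinct permutations of the standard basis tensors. It is a homogeneous polynomial of degree $kD$ with integer coefficients, and
$$\operatorname{Det}(gX)=(\det g)^e\operatorname{Det}X,\qquad g\in\mathbb C^{M\times M}.\tag{3.1}$$
All but $O(m^{k-1})$ of the basis tensors have the same norm. Therefore
$$\log|\operatorname{Det}X|=\sum_{i=1}^D\log\sigma_i(\Delta(X))+O(m^{k-1}).\tag{3.2}$$
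Call $X$ *degenerate* if $\sum_j\lambda_jX_ju=0$ for some nonzero $\lambda\in\mathbb C^k$ and $u\in\mathbb C^m$.

**Lemma 3.1.** *$\operatorname{Det}X=0$ if and only if $X$ is degenerate. As a function of any one row of $X$, $\operatorname{Det}X$ is either zero or a product of $e$ linear forms.*

*Proof.* The map $\Delta$ is alternating and multilinear in $X_1,\dots,X_k$. If $X$ is degenerate, we may thus assume $X_1u=0$, and then $\Delta(X)u^{\otimes k}=0$.

Next, identify vectors with polynomials and let $X_j$ be multiplication by $z^{j-1}$. Then $\Delta(X)$ is multiplication by the Vandermonde polynomial, which is injective. So $\operatorname{Det}\not\equiv0$.

The degenerate $X$ form the zero set of the hyperdeterminant of boundary format, an irreducible polynomial of degree $M!/((k-1)!(m-1)!)=kD$ [12, Chapter 14]. Hence $\operatorname{Det}$ is a nonzero multiple of it.

The Segre variety $\{\lambda\otimes u\}$ has projective dimension $M-1$ and degree $e$. Thus $M-1$ generic rows annihilate $e$ distinct points of it. The polynomial $\operatorname{Det}$ has degree $e$ in the remaining row, and vanishes when that row annihilates one of these points. This gives the factorization for generic rows, and it persists under limits. ∎

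Now let $A(\lambda)=\sum_{j=0}^k\lambda_jA_j$ be a pencil. Given $\xi\in\mathbb C^{k+1}$, choose $v_1,\dots,v_k$ such that $\det[\lambda,v_1,\dots,v_k]=\xi\cdot\lambda$ for all $\lambda$. For $\xi\in\mathbb S$ we choose them orthonormal. Put
$$A^\xi=[A(v_1)\ \cdots\ A(v_k)].$$
If $A$ has size $M\times m$, multilinearity gives $\Delta(A^\xi)=\sum_j\xi_j\Delta_j$, where $\Delta_j=(-1)^j\Delta([A_l]_{l\ne j})$. The *characteristic form* of $A$ is
$$\chi_A(\xi)=\operatorname{Det}A^\xi.$$
It is homogeneous of degree $D$.

**Lemma 3.2.** *The form $\chi_A$ is nonzero if and only if $A$ has finitely many eigenvalues. In that case*
$$\chi_A(\xi)=c\prod_{i=1}^D\xi\cdot\lambda^{(i)},$$
*where the $\lambda^{(i)}$ are the eigenvalues, possibly repeated.*

*Proof.* By Lemma 3.1, $\chi_A(\xi)=0$ exactly when the hyperplane $\xi\cdot\lambda=0$ contains an eigenvalue. This gives the first statement.

The Segre variety $\mathbb P^k\times\mathbb P^{m-1}$ has degree $D$, so a generic pencil has $D$ distinct eigenpairs. Their eigenvalues are distinct, since otherwise there would be a whole line of eigenpairs. This proves the factorization for generic $A$. The general case follows by continuity. ∎

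We then define the eigenvalue distribution of $A$ as $\mu_A=D^{-1}\sum_i\delta_{\lambda^{(i)}}$. Note that
$$D^{-1}\log|\chi_A|=V_{\mu_A}+\text{const}.\tag{3.3}$$

### 3.2. Systems of square pencils

For $i=1,\dots,k$, let $X^{(i)}=[X^{(i)}_1\ \cdots\ X^{(i)}_k]$ have square blocks of size $b_i$. Atkinson's operator determinant [3] and its determinant are
$$\Delta(X^{(1)},\dots,X^{(k)})=\sum_\pi\operatorname{sgn}(\pi)\,X^{(1)}_{\pi(1)}\otimes\cdots\otimes X^{(k)}_{\pi(k)},\qquad \operatorname{Res}=\det\Delta(X^{(1)},\dots,X^{(k)}).$$

**Lemma 3.3.** *$\operatorname{Res}$ is a primitive integer polynomial of degree $kb_1\cdots b_k$, irreducible over $\mathbb C$. Up to sign, it is the resultant of the $k$ forms $\det\sum_j\lambda_jX_j^{(i)}$.*

*Proof.* Regard the resultant as a polynomial in the matrix entries. Its zero set is the image of a vector bundle over $\mathbb P^{k-1}\times\prod_i\mathbb P^{b_i-1}$, so it is irreducible. On diagonal matrices the resultant is a product of distinct $k\times k$ determinants. Hence it is primitive and is not a proper power, so it is irreducible.

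As in Lemma 3.1, $\operatorname{Res}$ vanishes on this zero set. The two polynomials have the same degree and agree up to sign on diagonal matrices. ∎

Consequently, for square pencils $K_1,\dots,K_k$ on $\mathbb P^k$, the form $\operatorname{Res}(K_1^\xi,\dots,K_k^\xi)$ is the $u$-resultant of the system $\det K_i(\lambda)=0$ [9, Chapters 3–4]. It is nonzero exactly when the system has finitely many solutions. It is then a constant times $\prod\xi\cdot\lambda$, taken over the solutions with their intersection multiplicities.

### 3.3. Concentration

**Lemma 3.4.** *Let $X\in\mathbb C^{M\times km}$ have independent Gaussian rows with arbitrary means and covariances. If $\operatorname{Det}X\ne0$ almost surely, then*
$$\operatorname{Var}\big(D^{-1}\log|\operatorname{Det}X|\big)\le C/M,$$
*where $C$ depends only on $k$.*

*Proof.* For a standard Gaussian scalar $Z$, the variance of $\log|w+Z|$ is bounded uniformly in $w\in\mathbb C$. By Lemma 3.1, the variance of $\log|\operatorname{Det}X|$ conditional on all rows but one is at most $Ce^2$. The Efron–Stein inequality [8, Theorem 3.1] bounds the total variance by $CMe^2=Ck^2D^2/M$. ∎

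### 3.4. Regularization by Gaussian noise

The next lemma is the main tool. Its proof passes through noise of the form $\Gamma^{-1}G$. This is the matrix version of a perturbation used by Haagerup and Schultz [13] to regularize determinants.

**Lemma 3.5.** *Let $\varepsilon,\delta\in(0,1]$, and let $B=B'+E+R\in\mathbb C^{M\times km}$ satisfy*
$$S_\gamma(B')\le C_0M,\qquad\|E\|\le\varepsilon^2\delta,\qquad\operatorname{rank}R\le\varepsilon M.$$
*If $G$ is a Ginibre matrix, then*
$$\mathbb E\log|\operatorname{Det}(B+\delta G)|\ge\log|\operatorname{Det}B'|-CD\,\varepsilon\log\frac2{\varepsilon\delta},$$
*where $C$ depends only on $k$, $\gamma$ and $C_0$.*

*Proof.* Put $f=(kD)^{-1}\log|\operatorname{Det}|$. We may assume $f(B')>-\infty$. By (3.1),
$$f(gX)=M^{-1}\log|\det g|+f(X).\tag{3.4}$$

*Step 1: the small-norm term.* Let $\Gamma$ and $G'$ be Ginibre matrices of sizes $M\times M$ and $M\times km$, with $\Gamma,G',G$ independent. Set
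$$Y=B'+E+\varepsilon\delta\,\Gamma^{-1}G'.$$
The rows of $\Gamma Y$ are independent centered Gaussian vectors with covariance
$$M^{-1}\big((B'+E)^*(B'+E)+\varepsilon^2\delta^2I\big).$$
By the Cauchy–Schwarz inequality, for every vector $v$,
$$|B'v|^2\le(1+\varepsilon^2)\big(|(B'+E)v|^2+\varepsilon^2\delta^2|v|^2\big).$$
So the covariance of $\Gamma Y$ dominates that of $(1+\varepsilon^2)^{-1/2}\Gamma B'$. By (2.1), $\mathbb Ef(\Gamma Y)\ge\mathbb Ef(\Gamma B')-\varepsilon^2/2$. By (3.4), the factor $\Gamma$ cancels:
$$\mathbb Ef(Y)\ge f(B')-\varepsilon^2/2.\tag{3.5}$$

*Step 2: comparison of the two noises.* Condition on $\Gamma$. The columns of $Y$ are independent, with covariance $\delta^2\Sigma/M$, where $\Sigma=\varepsilon^2(\Gamma^*\Gamma)^{-1}$. Let $\mathcal H$ be the sum of the range of $R$ and the eigenspaces of $\Sigma$ with eigenvalues greater than $1$. Put $q=\dim\mathcal H$. Lemma 2.3 gives $\mathbb Eq\le7\varepsilon M$.

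Left multiplication by a unitary matrix changes neither $f$ nor the law of $G$. We may therefore assume that $\mathcal H$ is spanned by the first $q$ coordinate vectors. In this proof, the subscripts $1$ and $2$ denote the first $q$ rows and the remaining rows.

The matrices $(B+\delta G)_2$ and $Y_2$ have the same mean, and the first has the larger covariance. Moreover, $G_1$ and $G_2$ are independent. By (2.1),
$$\mathbb Ef(B+\delta G)\ge\mathbb E\left[f\begin{pmatrix}B_1+\delta G_1\\Y_2\end{pmatrix}\,\middle|\,\Gamma\right].\tag{3.6}$$

*Step 3: the exceptional rows.* Fix $Y$ and suppose $q\ge1$. For $a\in\mathbb C^{q\times km}$ let $p(a)=\operatorname{Det}\binom a{Y_2}$. Then $p(ga)=(\det g)^ep(a)$. Let $P$ be the maximum of $|p|$ over matrices with orthonormal rows, and put $T=S_\gamma(Y)$. The polar decomposition and the arithmetic–geometric mean inequality give
$$\log|p(Y_1)|\le\log P+e\sum_{i\le q}\log\sigma_i(Y_1)\le\log P+\frac{eq}\gamma\log\frac Tq.$$
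For the opposite bound, choose orthonormal coordinates in $\mathbb C^{km}$ in which $P$ is attained at $[I_q\ 0]$. Use (2.2) to remove $B_1$, and then (2.1) to remove the last $km-q$ columns of $G_1$. By Lemma 2.3,
$$\mathbb E_{G_1}\log|p(B_1+\delta G_1)|\ge\log P+eq\Big(\log\delta+\tfrac12\log\tfrac qM-1\Big).$$

Subtract these two estimates, insert the result in (3.6), and average over $\Gamma$. Since $kD=eM$,
$$\mathbb Ef(B+\delta G)\ge\mathbb Ef(Y)-\mathbb E\left[\frac qM\Big(\frac1\gamma\log\frac Tq+\frac12\log\frac Mq+\log\frac1\delta+1\Big)\right],$$
where the bracket is zero if $q=0$.

The bracket is jointly concave in $(q,T)$. We have $\mathbb Eq\le7\varepsilon M$, and $\mathbb ET\le CM$ by subadditivity and Lemma 2.3. By Jensen's inequality, the mean of the bracket is at most $C\varepsilon\log(2/(\varepsilon\delta))$. Together with (3.5), this proves the lemma. ∎

### 3.5. Block diagonal matrices

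We say that $X=[X_1\ \cdots\ X_k]$ is *block diagonal* if the top $m$ rows of the $X_j$ are block diagonal, with the same square block sizes $b_1,b_2,\dots$ for all $j$. The last $k-1$ rows are arbitrary. For a set $I$ of $k$ blocks, let $\operatorname{Res}_I(X)$ be the value of $\operatorname{Res}$ on those blocks, and let $b_I=\prod_{i\in I}b_i$.

**Proposition 3.6.** *Let $\varepsilon,\delta\in(0,1]$ and $B=X^0+E+R$, where $X^0$ is block diagonal and*
$$S_\gamma(X^0)\le C_0M,\qquad \|E\|\le\varepsilon^2\delta/2,\qquad \operatorname{rank}R\le\varepsilon M.$$
*Let $\mathcal I$ be any family of sets of $k$ blocks, and put $D'=D-\sum_{I\in\mathcal I}b_I$. Then*
$$\mathbb E\log|\operatorname{Det}(B+\delta G)|\ge\sum_{I\in\mathcal I}\log|\operatorname{Res}_I(X^0)|-CD\,\varepsilon\log\frac2{\varepsilon\delta}-kD'\log\frac{2kM}{\varepsilon^2\delta}.$$

*Proof.* We first show that $\operatorname{Det}$ is not identically zero on the space of block diagonal $X$. Consider the pairs $(\lambda,u)$ for which $u$ is nonzero on exactly a given set of blocks, of total size $b$. They form a variety of dimension $(k-1)+(b-1)$. Each pair imposes $b+k-1$ independent linear conditions on $X$. Hence a generic block diagonal $X$ is not degenerate.

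If $\operatorname{Res}_I(X)=0$, then for some $\lambda\ne0$ the top $m$ rows of $\sum_j\lambda_jX_j$ have a kernel of dimension at least $k$. Only $k-1$ rows remain, so $X$ is degenerate. By Lemma 3.3 and Gauss's lemma, on block diagonal matrices
$$\operatorname{Det}=Q\prod_{I\in\mathcal I}\operatorname{Res}_I,$$
where $Q$ is a nonzero homogeneous integer polynomial of degree $kD'$.

Let $W$ be block diagonal, with its free entries independent and uniform on the unit circle. Put $\tau=\varepsilon^2\delta/(2kM)$, so that $\|\tau W\|\le\varepsilon^2\delta/2$. The Mahler measure of a nonzero integer polynomial is at least $1$, that is, $\mathbb E\log|Q(W)|\ge0$. Apply (2.1) to each $\operatorname{Res}_I$ and (2.2) to $Q$. This gives
$$\mathbb E\log|\operatorname{Det}(X^0+\tau W)|\ge\sum_{I\in\mathcal I}\log|\operatorname{Res}_I(X^0)|+kD'\log\tau.$$
Choose a realization of $W$ that attains at least this value, and apply Lemma 3.5 with $B'=X^0+\tau W$. ∎

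## 4. Eigenvalue distribution of rectangular GLT pencils

### 4.1. Definition of spectral law

**Definition 4.1 (spectral law).** Let $\kappa(y,\lambda)=\sum_{j=0}^k\lambda_j\kappa_j(y)$, where the $\kappa_j:\Omega\to\mathbb C^{r\times s}$ are measurable and $r\ge s$. Draw independent uniform points $y_1,\dots,y_k\in\Omega$ and independent $s\times r$ Ginibre matrices $g_1,\dots,g_k$. Suppose that the system
$$\det\big(g_i\,\kappa(y_i,\lambda)\big)=0,\qquad i=1,\dots,k,\tag{4.1}$$
has almost surely finitely many solutions in $\mathbb P^k$. The *spectral law* $\nu_\kappa$ is the law of a solution chosen uniformly among the $s^k$ solutions, counted with multiplicity.

If $r=s$, the $g_i$ play no role. In that case, for $\mathbf y=(y_1,\dots,y_k)$ we put
$$\Delta_{\mathbf y}(\xi)=\Delta\big(\kappa(y_1)^\xi,\dots,\kappa(y_k)^\xi\big),\qquad\chi_{\mathbf y}(\xi)=\det\Delta_{\mathbf y}(\xi),\qquad\|\chi_{\mathbf y}\|=\max_{\mathbb S}|\chi_{\mathbf y}|.$$

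### 4.2. Pencils with square symbol

Let $A_n(\lambda)=\sum_j\lambda_jA_{n,j}$ have size $(m+k-1)\times m$. We call $\{A_n\}_n$ a *bordered GLT pencil with symbol $\kappa$* if deleting a bounded number of rows and columns, the same for all $j$, leaves $d$-level sequences $\{\hat A_{n,j}\}_n\sim_{\rm GLT}\kappa_j$ with $s\times s$ symbols. We write $G_n(\lambda)=\sum_j\lambda_jG_{n,j}$, where the $G_{n,j}$ are independent Ginibre matrices of the same size as $A_n$.

**Theorem 4.2.** *Let $\{A_n\}_n$ be a bordered GLT pencil with symbol $\kappa$. Suppose that each $\{A_{n,j}\}_n$ is tame and that*
$$\int_{\Omega^k}\log\|\chi_{\mathbf y}\|\,d\mathbf y>-\infty.\tag{4.2}$$
*Then there is a sequence $\varepsilon_n\to0$ such that, for every sequence $\delta_n\to0$ with $\delta_n\ge\varepsilon_n$,*
$$\mu_{A_n+\delta_nG_n}\to\nu_\kappa\quad\text{weakly in probability}.$$

*Proof.* Write $\mu_n=\mu_{A_n+\delta_nG_n}$ and
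$$F_n(\xi)=\frac1D\log|\chi_{A_n+\delta_nG_n}(\xi)|,\qquad F(\xi)=\frac1{s^k}\int_{\Omega^k}\log|\chi_{\mathbf y}(\xi)|\,d\mathbf y.$$
Tameness and GLT 1 imply that each $\|\kappa_j\|^\gamma$ is integrable. With (4.2), this makes $\log\|\chi_{\mathbf y}\|$ integrable.

Factor $\chi_{\mathbf y}(\xi)=c(\mathbf y)\prod_i\xi\cdot\lambda^{(i)}$ with unit vectors $\lambda^{(i)}$. Then $|c(\mathbf y)|$ is comparable to $\|\chi_{\mathbf y}\|$. Hence $\log|\chi_{\mathbf y}(\xi)|$ is integrable on $\Omega^k\times\mathbb S$, and
$$F=V_{\nu_\kappa}+\text{const}.\tag{4.3}$$

*Step 1: a block diagonal model.* Draw an independent uniform sequence $y_1,y_2,\dots$ in $\Omega$. We use the strong laws for empirical measures and for $U$-statistics [16, Section 5.4], together with Fubini's theorem. They allow us to fix a realization that satisfies the hypothesis of Lemma 2.1, has $\sum_{i\le N}\|\kappa_j(y_i)\|^\gamma=O(N)$, and satisfies
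$$\frac1D\sum_{i_1<\dots<i_k\le N}\log|\chi_{(y_{i_1},\dots,y_{i_k})}(\xi)|\to F(\xi)\quad\text{for a.e. }\xi\in\mathbb S.\tag{4.4}$$

Let $A^0_n$ be the pencil $\operatorname{diag}_{i\le N}\kappa(y_i,\lambda)$, padded with zeros to size $M\times m$. Unitary equivalence preserves the eigenvalues, the modulus of the characteristic form and the law of the noise. By Lemma 2.1, we may therefore assume that every $A_{n,j}-A^0_{n,j}$ is zero-distributed.

Choose $\varepsilon_n\to0$, with $\varepsilon_n\ge1/m$, such that the block row $[A_{n,j}-A^0_{n,j}]_{j=0}^k$ is a matrix of rank at most $\varepsilon_nM$ plus a matrix of norm at most $\varepsilon_n^3/2$. The same bounds then hold for $A_n^\xi-(A_n^0)^\xi$, for every $\xi\in\mathbb S$.

*Step 2: lower bound.* Fix $\xi$ as in (4.4). Since $v_1,\dots,v_k$ are orthonormal, $G_n^\xi$ is a Ginibre matrix. Apply Proposition 3.6 to $X^0=(A_n^0)^\xi$, with $\mathcal I$ the family of all $k$-subsets of the first $N$ blocks. Here $D'=O(m^{k-1})$. As $\delta_n\ge\varepsilon_n\ge1/m$, both error terms are $o(D)$. Thus
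$$\liminf_n\mathbb EF_n(\xi)\ge F(\xi).\tag{4.5}$$

*Step 3: upper bound.* This step uses only $\delta_n\to0$. Take any realizations with $\|G_{n,j}\|\le C$, and put $X=(A_n+\delta_nG_n)^\xi$. Both $X$ and $X^0$ are tame, and $X-X^0$ is zero-distributed.

A tame sequence is bounded up to a correction of arbitrarily small relative rank. Expanding the tensor products therefore shows that $\Delta(X)-\Delta(X^0)$ has rank $o(D)$ plus norm $o(1)$.

Apart from $O(m^{k-1})$ dimensions, $\Delta(X^0)$ is the orthogonal direct sum of the matrices $\Delta_{(y_{i_1},\dots,y_{i_k})}(\xi)$ over $i_1<\dots<i_k$. Hence the singular values of $\Delta(X)$ are distributed as those of $\Delta_{\mathbf y}(\xi)$, with $\mathbf y$ uniform in $\Omega^k$.

Since $S_\gamma(\Delta(X))=O(D)$, we may use the test function $\log(\sigma+\tau)$ for any $\tau>0$. Letting $\tau\downarrow0$ and using (3.2), we get $\limsup_nF_n(\xi)\le F(\xi)$. This holds for every choice of such realizations, hence uniformly on events whose probability tends to one.

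*Step 4: conclusion.* By Steps 2 and 3 and Lemma 3.4, $F_n(\xi)\to F(\xi)$ in probability for a.e. $\xi$. So every subsequence has a further subsequence along which, almost surely, $F_n\to F$ a.e. on $\mathbb S$.

Let $\mu$ be a weak limit point of $\mu_n$ along this subsequence. By (3.3), (4.3) and Lemma 2.2, the difference $V_\mu-V_{\nu_\kappa}$ is constant. Its mean is zero, so $\mu=\nu_\kappa$. ∎

For the usual pencil $A_n-zI$, one coefficient of $\chi_{\mathbf y}$ equals $\pm1$, so (4.2) is automatic.

### 4.3. Banded pencils

For matrices produced by local discretizations, much smaller noise is enough.

**Theorem 4.3.** *Let $\{A_n\}_n$ be a bordered GLT pencil with tame coefficients and level orders $(n,\dots,n)$. Let its symbol be*
$$\kappa_j(x,\theta)=\sum_{|\ell|\le w}a_{j,\ell}(x)\,{\rm e}^{{\rm i}\ell\cdot\theta},$$
*where the $a_{j,\ell}$ are Hölder continuous with exponent $\alpha\in(0,1]$. Assume the following.*

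1. *Up to a correction of rank $O(n^{d-1})$, the block of $\hat A_{n,j}$ in position $(i,i-\ell)$ is $a_{j,\ell}(i/n)+O(n^{-\alpha})$ for $|\ell|\le w$, uniformly in $i$, and is zero for $|\ell|>w$.*
2. *$\int_{\Omega^k}\|\chi_{\mathbf y}\|^{-\beta}d\mathbf y<\infty$ for some $\beta>0$.*

*Then there is $c>0$ such that $\mu_{A_n+\delta_nG_n}\to\nu_\kappa$ weakly in probability whenever $\delta_n\to0$ and $\delta_n\ge\exp(-n^c)$.*

Condition 2 holds if the $a_{j,\ell}$ are real analytic near $[0,1]^d$ and $\chi_{\mathbf y}\not\equiv0$ for at least one $\mathbf y$. Indeed, a nonzero real analytic function has a locally integrable negative power.

*Proof.* Only (4.5) needs a new argument. Decrease $\beta$ so that $\beta s^k\le1$. The factorization of $\chi_{\mathbf y}$ and Hölder's inequality give
$$\int_{\mathbb S}|\chi_{\mathbf y}(\xi)|^{-\beta}d\xi\le C\|\chi_{\mathbf y}\|^{-\beta}.$$
So $|\chi_{\mathbf y}(\xi)|^{-\beta}$ is integrable in $\mathbf y$ for a.e. $\xi$. Fix such a $\xi$. Since $\Delta_{\mathbf y}(\xi)$ is bounded, Markov's inequality gives
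$$\operatorname{meas}\{\mathbf y:\sigma_{\min}(\Delta_{\mathbf y}(\xi))<\rho\}\le C\rho^\beta.\tag{4.6}$$
Choose $0<c<1/4$ with $(2dk+1)c<\alpha\beta/4$. Put $L=\lceil n^{2c}\rceil$ and $\rho=n^{-\alpha/4}$.

*The model.* Split the grid into boxes with sides between $L$ and $2L$. Independently for each box, choose a uniform point $x$ in the corresponding part of $[0,1]^d$ and a uniform phase $t\in[0,2\pi]^d$.

On a box with sides $L_1,\dots,L_d$, let $K$ be the pencil with coefficients frozen at $x$ and with periodic boundary conditions twisted by $t$. It is unitarily similar to the direct sum of the pencils $\kappa((x,\theta),\lambda)$, where $\theta_i=(2\pi l_i+t_i)/L_i$ and $0\le l_i<L_i$. Call these $(x,\theta)$, with $\theta$ taken modulo $2\pi$, the sample points of the box. Their mean counting measure is $N$ times the uniform measure on the part of $\Omega$ lying over the box.

Define the block of $A_n^0$ on this box as the principal block of the banded matrix in condition 1, plus the wrap-around entries of $K$. This block differs from $K$ by $O((L/n)^\alpha)$ in norm. Pad $A_n^0$ with zeros. Then $A_n^0$ is bounded, and $A_n-A_n^0$ has rank $O(m/L)$. So Proposition 3.6 applies with $E=0$ and $\varepsilon=C/L$.

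*The family $\mathcal I$.* Call a set $I$ of $k$ boxes *good* if $\sigma_{\min}(\Delta_{\mathbf y}(\xi))\ge\rho$ for every choice $\mathbf y$ of one sample point from each box of $I$. Let $\mathcal I$ be the family of good sets. Each $I$ has at most $(2L)^{dk}$ such choices, and different boxes are independent. Hence (4.6) gives
$$\mathbb ED'/D\le C\big((L/n)^d+L^{dk}\rho^\beta\big)=o(n^{-c}).$$

For a good $I$, we have $(L/n)^\alpha/\rho\to0$. Weyl's inequality for singular values then gives, uniformly in $I$,
$$\log|\operatorname{Res}_I((A_n^0)^\xi)|\ge\sum_{\mathbf y}\log|\chi_{\mathbf y}(\xi)|-o(1)\,b_I,$$
where $\mathbf y$ runs over the choices of sample points from $I$.

Since $\log|\chi_{\mathbf y}(\xi)|$ is bounded above, including the bad sets raises the sum of these logarithms by at most $CD'$. The mean of the sum over all $I$ is $N^k/k!$ times the integral of $\log|\chi_{\mathbf y}(\xi)|$ over those $\mathbf y$ whose components lie over distinct boxes. This equals $D(F(\xi)+o(1))$.

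Finally, average Proposition 3.6 over the choices of $x$ and $t$. Because $\log(1/\delta_n)\le n^c$, both error terms are $o(D)$. This proves (4.5). ∎

**Example 4.4.** Let $k=2$. Consider the $(m+1)\times m$ bidiagonal pencil with entry $i/m-z_1$ in position $(i,i)$ and entry $i/m-z_2$ in position $(i+1,i)$. If $z_1=i/m$ and $z_2=l/m$ with $i\le l$, the columns $i,\dots,l$ are supported in only $l-i$ rows. These points account for all $\binom{m+1}2$ eigenvalues, so the spectrum fills a triangle in $\mathbb R^2$.

The symbol is $x(1+{\rm e}^{{\rm i}\theta})-z_1-z_2{\rm e}^{{\rm i}\theta}$. Its spectral law is carried by the plane $z_2=\bar z_1$, which meets the triangle only in an edge. By Theorem 4.3, noise of norm $\exp(-m^c)$ replaces the limiting distribution with a mutually singular one.

### 4.4. Pencils with tall symbol

Now let $r>s$ and $\{A_{n,j}\}_n\sim_{\rm GLT}\kappa_j$, with matrices of size $Nr\times Ns$. Put $m=Ns$. We reduce the number of rows to $M$ by an $M\times Nr$ Ginibre matrix $\Gamma_n$. In Galerkin terms, this selects a uniformly random test subspace of dimension $M$. Random row compressions were introduced for solving multiparameter problems in [14].

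**Theorem 4.5.** *Assume the following.*

1. *For every $\lambda\in\mathbb P^k$, the matrix $\kappa(y,\lambda)$ has rank $s$ for a.e. $y$.*
2. *For a.e. $y$, the set $Z_y=\{\lambda:\operatorname{rank}\kappa(y,\lambda)<s\}$ is empty or has codimension at least $2$.*
3. *Each pencil $A_n$ has at most finitely many eigenvalues.*

*Then $\mu_{\Gamma_nA_n}\to\nu_\kappa$ weakly in probability, and $\mathbb E\mu_{\Gamma_nA_n}\to\nu_\kappa$ in total variation. In the chart $\lambda=(1,z)$, the measure $\nu_\kappa$ has density*
$$\varrho(z)=\frac{k!}{\pi^k}\det\left[\frac1s\int_\Omega\operatorname{tr}(\beta_i^*\beta_j)\,dy\right]_{i,j=1}^k,\qquad\beta_j=(I-\kappa\kappa^\dagger)\,\kappa_j\,\kappa^\dagger,$$
*where $\kappa=\kappa(y,\lambda)$.*

The rank-deficient $r\times s$ matrices have codimension $r-s+1$. So condition 2 is generic when $r>s$, and it never holds when $r=s$.

*Proof.* Normalize $dd^c$ so that $dd^c\log|h|$ is the current of integration over $\{h=0\}$. We use the standard averaging of the Poincaré–Lelong formula, as in [18], in the following form.

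Let $h_1,\dots,h_p$ be independent random holomorphic sections on a $p$-dimensional manifold, whose zero sets intersect properly almost surely. Suppose that, locally, there are smooth functions $\varphi_i$ such that $\log|h_i|-\varphi_i$ has the same integrable law at every point. Then the mean intersection measure is $dd^c\varphi_1\wedge\dots\wedge dd^c\varphi_p$. This follows by applying the Poincaré–Lelong formula and Fubini's theorem to one section at a time.

*Step 1: the density of $\nu_\kappa$.* Let $H_i$ be the hypersurfaces in (4.1). By condition 1, a fixed point lies on $H_i$ with probability zero. By independence, $H_i$ almost surely meets properly any variety determined by the other indices. Hence $\bigcap_iH_i$ is finite. By condition 2, also $Z_{y_i}\cap\bigcap_{l\ne i}H_l=\emptyset$. Thus $\nu_\kappa$ is defined, and all solutions lie outside $\bigcup_iZ_{y_i}$.

Outside $Z_y$, put
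$$\omega_y=\frac1{2s}dd^c\log\det(\kappa^*\kappa)=\frac{\rm i}{2\pi s}\sum_{i,j}\operatorname{tr}(\beta_i^*\beta_j)\,dz_j\wedge d\bar z_i.$$
This form is nonnegative and has mass at most one on $\mathbb P^k$. So the integrals defining $\varrho$ are finite for a.e. $z$. The averaging formula and Tonelli's theorem give
$$\nu_\kappa=\Big(\int_\Omega\omega_y\,dy\Big)^k=\varrho\,dz.$$
In particular, $\int\varrho=1$.

*Step 2: the mean density of the eigenvalues.* Suppose that the hyperplane $\xi\cdot\lambda=0$ contains no eigenvalue of $A_n$. The vectors $A_n(\lambda)u$, with $\lambda$ in this hyperplane, form a projective variety of dimension at most $M-1$. The kernel of $\Gamma_n$ misses it almost surely. Thus $\chi_{\Gamma_nA_n}(\xi)\ne0$ almost surely, and $\mu_n=\mu_{\Gamma_nA_n}$ is defined.

Consider the map $\Phi(\lambda,u)=[A_n(\lambda)u]$, where $u\in\mathbb P^{m-1}$ and $\lambda$ is not an eigenvalue of $A_n$. Its domain has dimension $M$. The eigenpairs of $\Gamma_nA_n$ in this domain are the common zeros of $M$ independent Gaussian sections. By Bertini's theorem they are almost surely isolated and simple, so their eigenvalues are distinct.

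Let $\mu_n'\le\mu_n$ give mass $1/D$ to each of these eigenvalues. The mean counting measure of the eigenpairs is $\Phi^*\omega^M$, where $\omega$ is the normalized Fubini–Study form.

Fix $z$. Write $A=A_n(1,z)$, and normalize $u$ so that $w=Au$ is a unit vector. Variations of $u$ span the tangent space of $\mathbb P(\operatorname{range}A)$. The variation of $z_j$ has normal component $B_jw$, where
$$B_j=(I-AA^\dagger)A_{n,j}A^\dagger.$$
The form $\omega^M$ is $M!/\pi^M$ times the Fubini–Study volume, and $\mathbb P^{m-1}$ has volume $\pi^{m-1}/(m-1)!$. Integrating over $u$, we find that $\mathbb E\mu_n'$ has density
$$\varrho_n(z)=\frac{k!}{\pi^k}\,\mathbb E_w\det\big[w^*B_i^*B_jw\big]_{i,j=1}^k,$$
where $w$ is uniform on the unit sphere of $\operatorname{range}A$.

*Step 3: passage to the limit.* By condition 1 and the rectangular form of GLT 4, $\{B_j\}_n\sim_{\rm GLT}\beta_j$. For $\tau>0$ put
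$$B_j^\tau=\Big(I+\tau\sum_lB_lB_l^*\Big)^{-1}B_j.$$
These are GLT sequences of norm at most $\tau^{-1/2}$. Denote their symbols by $\beta_j^\tau$. The common left factor is a contraction, so replacing $B_j$ by $B_j^\tau$ can only decrease the Gram determinant.

Since $B_j=B_jAA^\dagger$, the variable $w^*(B_i^\tau)^*B_j^\tau w$ has mean $m^{-1}\operatorname{tr}((B_i^\tau)^*B_j^\tau)$. Its variance is $O(1/m)$. By GLT 1, applied to the real and imaginary parts, the mean tends to $s^{-1}\int\operatorname{tr}((\beta_i^\tau)^*\beta_j^\tau)\,dy$. Let $n\to\infty$, and then let $\tau\to0$ using dominated convergence. We obtain
$$\liminf_n\varrho_n(z)\ge\varrho(z)\quad\text{for a.e. }z.$$
But $\int\varrho_n\le1=\int\varrho$. Therefore $\varrho_n\to\varrho$ in $L^1$, and the mean mass of $\mu_n-\mu_n'$ tends to zero. This proves that $\mathbb E\mu_n\to\nu_\kappa$ in total variation.

*Step 4: concentration.* The rows of $\Gamma_nA_n^\xi$ are independent and Gaussian. Subtract the means over $\mathbb S$ in (3.3) and apply Lemma 3.4. This gives
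$$\mathbb E\|V_{\mu_n}-V_{\mathbb E\mu_n}\|_{L^2(\mathbb S)}^2\le C/M.$$
Lemma 2.2 and Step 3 complete the proof. ∎

### 4.5. Toeplitz pencils with real eigenvalues

For scalar $f\in L^1(-\pi,\pi)$, let $T(f)=[\hat f_{i-j}]$ be the $M\times m$ Toeplitz matrix of its Fourier coefficients.

**Theorem 4.6.** *For $j=0,\dots,k$, let $\kappa_j(\theta)={\rm e}^{{\rm i}(k-1)\theta/2}\phi_j(\theta)$, where $\phi_j\in L^1(-\pi,\pi)$ is real. Suppose that*
$$\det[\phi_j(\theta_i)]_{i,j=1}^k>0\quad\text{for a.e. }-\pi<\theta_1<\dots<\theta_k<\pi.$$
*Then every eigenvalue of $A_m(\lambda)=\sum_j\lambda_jT(\kappa_j)$ has the form $(1,z)$ with $z\in\mathbb R^k$. Moreover, $\mu_{A_m}\to\nu_\kappa$ weakly as $m\to\infty$.*

*Proof.* Identify tensors with polynomials in ${\rm e}^{{\rm i}\theta_1},\dots,{\rm e}^{{\rm i}\theta_k}$. Multiplication by the Vandermonde polynomial
$$J=\text{const}\cdot{\rm e}^{{\rm i}(k-1)\sum_i\theta_i/2}\prod_{i<l}\sin\frac{\theta_l-\theta_i}2$$
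is a bijection from the domain of $\Delta_j$ onto its target space. For symmetric polynomials $u,u'$ of degree less than $m$ in each variable,
$$\langle\Delta_ju,Ju'\rangle=\text{const}\int h_j\,u\,\overline{u'}\,d\theta,\qquad h_j=(-1)^j\det[\phi_l(\theta_i)]_{l\ne j}\prod_{i<l}\sin\frac{\theta_l-\theta_i}2,$$
where the constant is nonzero and independent of $j$. Each $h_j$ is real, symmetric and integrable, and $h_0>0$ a.e.

For a real symmetric $h$, let $H(h)$ be the restriction to symmetric tensors of the $k$-level Toeplitz matrix $T_{(m,\dots,m)}(h)$. We have shown that $\chi_{A_m}(\xi)$ is a nonzero multiple of $\det\sum_j\xi_jH(h_j)$. These matrices are Hermitian, and $H(h_0)$ is positive definite.

By Lemma 3.2, the eigenvalues thus have the form $(1,z^{(i)})$. For $\zeta\in\mathbb R^k$, the numbers $\zeta\cdot z^{(i)}$ are the eigenvalues of $H(h_0)^{-1}H(\sum_{j\ge1}\zeta_jh_j)$. They are real for every $\zeta$, so $z^{(i)}\in\mathbb R^k$.

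We claim that the eigenvalues of $H(h)$ are distributed as the values of $h$. Suppose first that $h$ is a trigonometric polynomial, and let $P_\pi$ permute the tensor factors. Then
$$\operatorname{tr}H(h)^p=\frac1{k!}\sum_\pi\operatorname{tr}\big(P_\pi T_{(m,\dots,m)}(h)^p\big).$$
By bandedness, the terms with $\pi\ne{\rm id}$ are $O(m^{k-1})$. The identity term is $m^k$ times the mean of $h^p$, plus $O(m^{k-1})$. This proves the claim for trigonometric polynomials. The general case follows by $L^1$ approximation, because the trace norm of $H(h)$ is at most $Cm^k\|h\|_{L^1}$.

By Sylvester's law of inertia, $\#\{i:\zeta\cdot z^{(i)}>t\}$ is the number of positive eigenvalues of $H(\sum_j\zeta_jh_j-th_0)$. Hence the numbers $\zeta\cdot z^{(i)}$ are distributed as $\sum_j\zeta_jh_j/h_0$. By Cramer's rule, $\nu_\kappa$ is the law of $(1,h_1/h_0,\dots,h_k/h_0)$. The Cramér–Wold theorem completes the proof. ∎

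**Remark 4.7.** Take $\kappa_1,\dots,\kappa_k$ to span the polynomials of degree less than $k$ in ${\rm e}^{{\rm i}\theta}$. The determinant in Theorem 4.6 is then a nonzero multiple of $\prod_{i<l}\sin((\theta_l-\theta_i)/2)$, and its sign can be chosen positive. It follows that, if $\hat f_l=\overline{\hat f_{k-1-l}}$ for all $l$, every eigenvalue of $T(f-\sum_{l=0}^{k-1}z_l{\rm e}^{{\rm i}l\theta})$ satisfies $z_l=\overline{z_{k-1-l}}$. For banded $f$ this is [1, Conjecture 10]. Related reality results are known for a two-parameter family [22] and for secant varieties of real curves [15].

## 5. Summary of the eigenvalue theory of rectangular GLT pencils

The following statements complement the list of properties in [5, Section 5]. In each of them the limit is the spectral law $\nu_\kappa$ of Definition 4.1.

- **Square symbols.** For a tame bordered GLT pencil satisfying (4.2), $\mu_{A_n+\delta_nG_n}\to\nu_\kappa$ in probability if $\delta_n\to0$ slowly enough. Under the hypotheses of Theorem 4.3, every $\delta_n\to0$ with $\delta_n\ge\exp(-n^c)$ is allowed.
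- **Tall symbols.** Under the three conditions of Theorem 4.5, $\mu_{\Gamma_nA_n}\to\nu_\kappa$ in probability. The limit has an explicit density.
- **Toeplitz symbols.** Under the reality and sign conditions of Theorem 4.6, the eigenvalues are real and $\mu_{A_m}\to\nu_\kappa$.

## 6. Application to higher-order FE discretizations of multiparameter problems

### 6.1. Problem formulation

Let $a,w_1,\dots,w_k$ be Hölder continuous on $[0,1]$. We look for parameters $z_1,\dots,z_k$ for which
$$-(au')'=(z_1w_1+\dots+z_kw_k)\,u,\qquad u(0)=u(1)=0,$$
has a nontrivial solution that satisfies $k-1$ further homogeneous linear conditions. We assume that $|\det[w_j(x_i)]_{i,j=1}^k|^{-\beta}$ is integrable on $[0,1]^k$ for some $\beta>0$. This holds, for example, when the $w_j$ are linearly independent polynomials.

### 6.2. Galerkin discretization

Use B-splines of degree $p$ and smoothness $C^\ell$ on $n$ uniform elements, and put $s=p-\ell$. Let $K_n(a)$ be the stiffness matrix and let $M_n(w_j)$ be the weighted mass matrices. Let $Y_n$ contain the $k-1$ side conditions, scaled so that $\|Y_n\|\le1$. With $\lambda=(1,z/n^2)$, the discrete problem is the pencil
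$$A_n(\lambda)=\begin{bmatrix}\lambda_0\,n^{-1}K_n(a)-\sum_{j\ge1}\lambda_j\,nM_n(w_j)\\ \lambda_0Y_n\end{bmatrix}.$$

### 6.3. GLT analysis

All but a bounded number of the B-splines are shifted and scaled copies of $s$ reference functions [5, Section 6.3]. Hence $\{A_n\}_n$ is a bounded bordered GLT pencil that satisfies condition 1 of Theorem 4.3. Its symbol is
$$\kappa(x,\theta,\lambda)=\lambda_0\,a(x)\,\mathsf K(\theta)-\sum_{j\ge1}\lambda_j\,w_j(x)\,\mathsf M(\theta),$$
where $\mathsf K$ and $\mathsf M$ are the stiffness and mass symbols of [5, Section 6.4]. By the stability of the B-spline basis [7], $\mathsf M(\theta)$ is uniformly positive definite. At $\xi=(1,0,\dots,0)$,
$$\Delta_{\mathbf y}(\xi)=\pm\det[w_j(x_i)]\;\mathsf M(\theta_1)\otimes\cdots\otimes\mathsf M(\theta_k).$$
So condition 2 of Theorem 4.3 holds as well. Let $b_1(\theta)\le\dots\le b_s(\theta)$ be the eigenvalues of $\mathsf M(\theta)^{-1}\mathsf K(\theta)$. Theorem 4.3 gives the following result.

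**Corollary 6.1.** *There is $c>0$ with the following property. Let $\delta_n\to0$ with $\delta_n\ge\exp(-n^c)$. Then the eigenvalue distribution of $A_n+\delta_nG_n$ converges weakly in probability to the law of $(1,\lambda_1,\dots,\lambda_k)$, where*
$$\sum_{j=1}^k\lambda_j\,w_j(x_i)=a(x_i)\,b_{l_i}(\theta_i),\qquad i=1,\dots,k,$$
*and the triples $(x_i,\theta_i,l_i)$ are independent and uniform in $[0,1]\times[-\pi,\pi]\times\{1,\dots,s\}$.*

## References

[1] P. Alexandersson and B. Shapiro, *Around a multivariate Schmidt–Spitzer theorem*, Linear Algebra Appl., 446 (2014), pp. 356–368. Numbering as in arXiv:1302.3716.

[2] F. F. Alsubaie, *$H_2$ Optimal Model Reduction for Linear Dynamic Systems and the Solution of Multiparameter Matrix Pencil Problems*, PhD thesis, Imperial College London, 2019.

[3] F. V. Atkinson, *Multiparameter Eigenvalue Problems*, Academic Press, New York, 1972.

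[4] G. Barbarino, *Normal form for GLT sequences*, arXiv:1805.08708, 2018.

[5] G. Barbarino, C. Garoni, M. Mazza, and S. Serra-Capizzano, *Rectangular GLT sequences*, arXiv:2202.00312, 2022.

[6] A. Basak, E. Paquette, and O. Zeitouni, *Regularization of non-normal matrices by Gaussian noise: the banded Toeplitz and twisted Toeplitz cases*, Forum Math. Sigma, 7 (2019), e3.

[7] C. de Boor, *A Practical Guide to Splines*, revised ed., Springer, New York, 2001.

[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[9] D. Cox, J. Little, and D. O'Shea, *Using Algebraic Geometry*, 2nd ed., Springer, New York, 2005.

[10] R. M. Dudley, *Real Analysis and Probability*, Cambridge University Press, Cambridge, 2002.

[11] A. Edelman, *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl., 9 (1988), pp. 543–560.

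[12] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, Boston, 1994.

[13] U. Haagerup and H. Schultz, *Invariant subspaces for operators in a general II$_1$-factor*, Publ. Math. IHÉS, 109 (2009), pp. 19–111.

[14] M. E. Hochstenbach, T. Košir, and B. Plestenjak, *Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models*, Numer. Linear Algebra Appl., 31 (2024), e2540.

[15] M. Kummer and R. Sinn, *Hyperbolic secant varieties of M-curves*, J. Reine Angew. Math., 787 (2022), pp. 125–162.

[16] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*, Wiley, New York, 1980.

[17] B. Shapiro and M. Shapiro, *On eigenvalues of rectangular matrices*, Proc. Steklov Inst. Math., 267 (2009), pp. 248–255. See also arXiv:0711.3609, with J. Borcea.

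[18] B. Shiffman and S. Zelditch, *Distribution of zeros of random and quantum chaotic sections of positive line bundles*, Comm. Math. Phys., 200 (1999), pp. 661–683.

[19] P. Śniady, *Random regularization of Brown spectral measure*, J. Funct. Anal., 193 (2002), pp. 291–313.

[20] M. Vogel, *Almost sure Weyl law for quantized tori*, Comm. Math. Phys., 378 (2020), pp. 1539–1585.

[21] M. Vogel and O. Zeitouni, *Deterministic equivalence for noisy perturbations*, Proc. Amer. Math. Soc., 149 (2021), pp. 3905–3911.

[22] Y. Xu, *Generalized characteristic polynomials and Gaussian cubature rules*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1129–1142.
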